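# The Price of Perfect Forgetting in Graph Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting one node changes the representations of its whole multi-hop neighborhood in a graph neural network (GNN). We determine the memory that this *node dependency* costs when the remaining graph is unavailable at deletion time. Consider an $L$-layer linear GNN with logistic loss, up to $m$ node deletions and target accuracy $\varepsilon$, and let $k=\min\{L,\sqrt{L\ln(1/\varepsilon)}\}$. For $m\ge k$ and $L$ above an absolute constant, perfect removal takes $(2m/k)^{\Theta(k)}$ bits, up to factors polynomial in $1/\varepsilon$, the feature dimension and the logarithm of the graph size. The lower bound holds for every accurate learner. The upper bound comes from Detour, an algorithm that erases the deleted nodes from its entire state. At each fixed depth, the exponent of $m$ tends to exactly $L-1$ as $\varepsilon\to0$.

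In contrast, memory polynomial in $m$ and $L$ suffices for certified removal of arbitrary nodes together with perfect removal of their features. On some $n$-node graphs of maximum degree three, certified removal takes $\operatorname{polylog}n$ bits and perfect removal takes $\Omega(n/\log^2n)$ bits.

## 1 Introduction

A user who leaves a social network may ask to be forgotten by the models trained on it. For a GNN, such a request concerns more than one term of the loss. The user's features and edges have entered the representation of every node within $L$ hops, and the number of these nodes can be exponential in $L$.

Cong and Mahdavi (2023) set an ambitious goal for linear GNNs. Unlearning should bypass this dependency, stay close to the retrained weights, and leave no trace of the deleted data. Their method, Projector, projects the weights onto the span of the remaining features, using only a $d\times d$ Gram matrix and the deletion request. When the remaining features span $\mathbb R^d$, however, the projection changes nothing. It also leaves the effect of deleted edges in place. The goal therefore remains open, and we study it through three questions.

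***Q1. Can any method combine perfect removal with a small summary of the graph?*** No. Every accurate method with perfect removal needs $(2m/k)^{\Omega(k)}$ bits, whatever its training algorithm and running time. With polylogarithmic depth and polylogarithmically many deletions, it must already store a nearly linear number of bits.

***Q2. How much memory is enough?*** A matching $(2m/k)^{O(k)}$ bits suffice, regardless of node degrees. The base of the exponential is thus set by the deletion budget. At fixed accuracy the exponent is of order $\sqrt L$, although the affected neighborhood has radius $L$.

***Q3. Which guarantees do bypass node dependency?*** Perfect removal of the deleted *features* takes only polynomial memory. So does certified removal of entire nodes, including high-degree ones. The exponential cost comes from forgetting the deleted *structure* exactly.

**Contributions.**

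- We give Detour, which attains the upper bound. After each request, its state is identical to the state obtained by training without the deleted nodes (Section 3.2).
- We prove the matching lower bound, and we identify the sharp exponent $L-1$ at every fixed depth (Section 3.3).
- We give a polynomial-memory method for feature removal and certified removal. We also show that total variation error $\delta$ costs $\min\{(2m/k)^k,1/\delta\}^{\Theta(1)}$ bits, up to polynomial factors (Section 3.4).
- We extend the lower bound to a non-linear GNN, where the exponent is of order $L$ even at fixed accuracy (Section 3.5).

## 2 Related work and backgrounds

**Exact unlearning.** GraphEraser (Chen et al., 2022) retrains the shard containing a deleted node. Gaur and Sharma (2026) update closed-form ridge models from the $L$-hop neighborhood of the request. Ullah et al. (2021) couple the runs of stable convex learners. These methods keep the remaining data in order to save time.

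**Approximate unlearning.** Guo et al. (2020) and Sekhari et al. (2021) certify a noisy Newton update. Chien et al. (2022) extend this approach to linear GNNs, and Yi and Wei (2024) make it scalable. Both graph methods read the remaining graph, and the node-removal bound of Chien et al. grows with the degree of the deleted node. Our certified method has neither limitation.

**Memory requirement in unlearning.** The closest lower bounds are those of Ghazi et al. (2023) and Cherapanamjeri et al. (2025), who study exact empirical risk minimization and realizability testing for hypothesis classes. Radić et al. (2026) bound what specified learners must memorize. In our setting the objective is smooth and strongly convex, and the learner may return any approximate minimizer. The hardness comes from exactness of removal, and it disappears when that requirement is relaxed.

**Tools from other areas.** Our upper bounds use several known ideas:

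- random-walk estimates of graph propagation (Chen et al., 2020) and min-wise sampling (Broder et al., 2000);
- Chebyshev approximation of $x^L$ (Newman and Rivlin, 1976; Carne, 1985);
- representative families of paths (Monien, 1985), which we count by an argument of Tuza (1987);
- sampling under deletions (Frahling et al., 2005).

Our use of hubs resembles the use of terminals by Durfee et al. (2019). The analytic step of our lower bound is the XOR random access code bound of Ben-Aroya et al. (2008), in a form that we reprove. Encoding a parity as one cycle versus two comes from streaming lower bounds (Verbin and Yu, 2011; Assadi and N, 2021).

## 3 Graph representation unlearning without the graph

### 3.1 Backgrounds

A dataset $\mathcal G$ is an undirected graph on a node set $V\subseteq[n]$, with a self-loop at every node. Node $v$ has a feature vector $\mathbf x_v\in\mathbb R^d$ with $\|\mathbf x_v\|\le1$ and $O(\log n)$ bits per coordinate. Nodes in the training set $T\subseteq V$ have labels $y_v\in\{\pm1\}$. The neighborhood $\mathcal N(v)$ includes $v$, and $\deg(v)=|\mathcal N(v)|$.

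Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices. Put $\mathbf P=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ and $\mathbf h_v=[\mathbf P^L\mathbf X]_v$. As in Cong and Mahdavi (2023), the target $\mathbf w^\star(\mathcal G)$ minimizes

$$F(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1{|T|}\sum_{v\in T}\log\big(1+e^{-y_v\mathbf w^\top\mathbf h_v}\big).$$

We write $\mathcal G-S$ for the dataset with the nodes of $S$ and their edges removed. Its propagation matrix uses the new degrees.

Fix $\lambda\in(0,1]$ and $\rho\in(0,1/2]$. Implied constants may depend on them. Throughout, $0<\varepsilon\le10^{-5}$ and

$$k=\min\big\{L,\sqrt{L\ln(1/\varepsilon)}\big\}.$$

**Definition 1.** A *scheme with memory $M\ge1$* consists of a learner and an unlearner. The learner maps $\mathcal G$ to a state in $\{0,1\}^M$. The unlearner receives the state and a *request*, which is a set $S$ of at most $m$ nodes with their features, labels and neighbor lists. It outputs $\widehat{\mathbf w}(\mathcal G,S)$. Both know the problem parameters, including $n$. They share a data-independent random seed, which is not charged to memory. The model before any deletion is $\widehat{\mathbf w}(\mathcal G,\emptyset)$.

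**Definition 2.** Each of the following properties is required for all $\mathcal G$ and $S$.

- *$\varepsilon$-accuracy:* if at least $\rho n$ training nodes remain, then $\|\widehat{\mathbf w}(\mathcal G,S)-\mathbf w^\star(\mathcal G-S)\|\le\varepsilon$ with probability at least $2/3$.
- *$\delta$-removal:* the laws of $\widehat{\mathbf w}(\mathcal G,S)$ and $\widehat{\mathbf w}(\mathcal G-S,\emptyset)$ are within total variation distance $\delta$. *Perfect removal* means $\delta=0$.
- *$(\alpha,\beta)$-certified removal:* these two laws, taken as $\mu,\nu$ in either order, satisfy $\mu(E)\le e^\alpha\nu(E)+\beta$ for every event $E$.
- *Perfect feature removal:* the law of $\widehat{\mathbf w}(\mathcal G,S)$ does not depend on the features or label values of the nodes in $S$.

All our algorithms keep a counter for $|T|$ and output $\mathbf 0$ if it falls below $\rho n$.

### 3.2 Perfect unlearning via Detour

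Detour trains on a small sample of random walks. It also stores every alternative route that these walks would take after at most $m$ deletions.

***How is the model trained?*** Let $p(x)=\sum_{t=0}^Kc_tx^t$ approximate $x^L$. The seed specifies independent uniform starts $u_1,\dots,u_s\in[n]$ and $s$ *walkers* for each start. Each walker has its own independent uniform orderings $\pi_1,\dots,\pi_K$ of $[n]$.

A walker follows its *greedy walk*: $v_0$ is its start, and $v_t$ is the first element of $\mathcal N(v_{t-1})$ under $\pi_t$. This walk is distributed as a simple random walk. Define

$$\widehat{\mathbf h}_a=\frac1s\sum_{\text{walkers of start }a}\ \sum_{t=0}^Kc_t\sqrt{\frac{\deg(v_0)}{\deg(v_t)}}\,\mathbf x_{v_t}.$$

The model is the minimizer of

$$\widehat F(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac n{s|T|}\sum_{a:\,u_a\in T}\log\big(1+e^{-y_{u_a}\mathbf w^\top\widehat{\mathbf h}_a}\big).\tag{1}$$

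**Proposition 1.** Let $\eta=\varepsilon(\lambda\rho)^2/60$ and $\Lambda=\max\{1,\sum_t|c_t|\}$. Suppose that $|p(x)-x^L|\le\eta$ on $[-1,1]$, that $s\ge\Lambda^2/\eta^2$, and that $|T|\ge\rho n$. Then the minimizer of (1) is within $\varepsilon$ of $\mathbf w^\star(\mathcal G)$ with probability at least $0.9$.

The proof is in Appendix A.

***What is stored?*** Fix a walker. For a walk $\omega=(v_0,\dots,v_K)$ from its start, let

$$\operatorname{skip}(\omega)=\bigcup_{t=1}^K\{u\in\mathcal N(v_{t-1}):u\text{ precedes }v_t\text{ in }\pi_t\}.$$

These are the nodes that must be deleted for $\omega$ to become greedy. Call $\omega$ an *$m$-detour* if $|\operatorname{skip}(\omega)|\le m$ and $\omega$ visits no node of $\operatorname{skip}(\omega)$.

> **Algorithm 1 (Detour).**
>
> *Learn.* For each walker that starts in $T$, store the label of its start and all its $m$-detours, in sorted order. With each detour, store its skip set and the degrees and features of its nodes.
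>
> *Unlearn $S$.*
> 1. Discard the detours that visit $S$ and the labels of starts in $S$.
> 2. Remove $S$ from all skip sets. Discard the detours whose skip set still has more than $m-|S|$ elements.
> 3. Use the request to update the stored degrees and $|T|$.
> 4. Minimize (1), using for each walker its unique detour with an empty skip set.

**Theorem 1.** Let $m\ge k$. For suitable $p$ and $s$, Detour is $\varepsilon$-accurate, has perfect removal, and uses

$$(2m/k)^{O(k)}\,\varepsilon^{-4}\,d\log n$$

bits. For every seed, its state after unlearning $S$ equals the state learned from $\mathcal G-S$ with budget $m-|S|$.

The proof is in Appendix B. Since the last statement holds for every seed, the removal guarantee extends to adaptively chosen sequences of requests of total size at most $m$.

### 3.3 On the optimality of Detour

**Theorem 2.** Let $m\ge k\ge960$ and $0\le\delta\le1/16$, and put

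$$B=\left\lfloor\min\left\{(2m/k)^{k/320},\ \frac1{16\delta}\right\}\right\rfloor,$$

where $1/0=\infty$. For some $n\le kB$, every $\varepsilon$-accurate scheme with $\delta$-removal has $M\ge\sqrt{B/32}$. This holds even if $d=1$ and every node is labeled.

At fixed accuracy, Theorems 1 and 2 give the price of perfect removal as $(2m/\sqrt L)^{\Theta(\sqrt L)}$, up to the factor $d\log n$.

***Why is exactness expensive?*** A request can cut a small connected component out of a large graph in exponentially many ways. This component barely moves the optimum, so an approximate method may ignore it. An exact method must treat it like any other component of the same shape. If the graph has $N$ such components, accuracy forces each of them to have influence of order $1/N$ on the output law, on average. We make the sign of this influence a parity of hidden bits selected by the request. Predicting such a parity takes large memory, even with advantage only $1/N$.

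**Corollary 1.** For infinitely many $n$, there are $m=O(\log^2n)$ and $L=O(\log^4n)$ such that every $\varepsilon$-accurate scheme with $(1/n)$-removal needs $\Omega(n/\log^2n)$ bits. This holds with $d=1$ on graphs of maximum degree three, not counting self-loops.

Theorem 2 concerns deep networks. The next result covers every fixed depth and has a sharp exponent.

**Theorem 3.** Fix $L\ge2$.

1. There is an $\varepsilon$-accurate scheme with perfect removal and memory $O_L\big(m^{L-1}\varepsilon^{-4}\log(1/\varepsilon)\,d\log^2n\big)$.
2. For every $\gamma>0$ there is $\varepsilon_0>0$ with the following property. For all sufficiently large $m$, there is $n=O_{L,\gamma}(m^{L-1})$ such that every $\varepsilon_0$-accurate scheme with perfect removal has $M\ge m^{L-1-\gamma}$, even for $d=1$.

At high accuracy, each additional layer therefore multiplies the memory by about $m$. The proofs for this section are in Appendices C–E.

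### 3.4 Toward polynomial memory

Detour prepares for every possible deletion. Yet only polynomially many nodes, which we call hubs, can attract a noticeable fraction of the walks after *any* $m$ deletions. Preparing only for the deletion of hubs avoids the exponential growth.

**Theorem 4.** For $0<\delta\le1/10$, there is an $\varepsilon$-accurate scheme with $\delta$-removal, perfect feature removal, and memory $O(m^3L^4\varepsilon^{-12}\delta^{-2}d\log n)$.

**Corollary 2.** For $\alpha,\beta\in(0,1)$, there is an $\varepsilon$-accurate scheme with $(\alpha,\beta)$-certified removal, perfect feature removal, and memory $\operatorname{poly}(m,L,d,1/\varepsilon,1/\alpha,\log(2/\beta))\log n$.

The proofs are in Appendix F. With $\delta=1/10$, Theorem 4 achieves the feature-removal goal of Projector on all graphs. Corollaries 1 and 2 separate certified from perfect removal exponentially, already for constant $\varepsilon,\alpha$ and $\beta=n^{-10}$. Theorems 1, 2 and 4 together give the trade-off in $\delta$ stated in the introduction.

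### 3.5 An extension to non-linear structures

The exponent $\sqrt L$ arises because linear propagation is diffusive. A saturating non-linearity can carry a signal across $L$ hops without attenuation.

**Proposition 2.** Replace $\mathbf P^L\mathbf X$ by $\mathbf H^{(L)}$, where $\mathbf H^{(0)}=\mathbf X$, $\mathbf H^{(t)}=\operatorname{clip}(3\mathbf P\mathbf H^{(t-1)})$, and $\operatorname{clip}$ truncates entries to $[-1,1]$. Then Theorem 2 holds with $k$ replaced by $L$.

The proof is in Appendix D.

## 4 Conclusion

Without access to the remaining graph, perfect node removal in a linear GNN costs $(2m/k)^{\Theta(k)}$ bits. Feature removal and certified removal have polynomial cost. These are worst-case statements over graphs, graph sizes and seeds, and we have not optimized the constants or the polynomial factors. Matching bounds for $m<k$ and for non-linear GNNs remain open.

## A Proof of Proposition 1

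Let $u$ be a uniform start and $\widehat{\mathbf h}$ its estimate. Set $\mathbf h_u=\widehat{\mathbf h}=\mathbf 0$ if $u\notin V$. The matrix $\mathbf P$ is symmetric with spectrum in $[-1,1]$, so

$$\mathbb E\|\mathbf h_u\|^2=\|\mathbf P^L\mathbf X\|_F^2/n\le1.$$

**Error of the representations.** Let $\mathbf W=\mathbf D^{-1}\mathbf A$. Since $\mathbf P^t=\mathbf D^{1/2}\mathbf W^t\mathbf D^{-1/2}$, we have $\mathbb E[\widehat{\mathbf h}\mid u]=[p(\mathbf P)\mathbf X]_u$. Reversibility gives $\deg(u)[\mathbf W^t]_{uv}=\deg(v)[\mathbf W^t]_{vu}$, and hence

$$\frac1n\sum_{u,v\in V}[\mathbf W^t]_{uv}\frac{\deg(u)}{\deg(v)}=\frac1n\sum_{u,v\in V}[\mathbf W^t]_{vu}\le1.$$

By Minkowski's inequality, the estimate of a single walker has second moment at most $\Lambda^2$. The walkers are independent given $u$, and $\|(p(\mathbf P)-\mathbf P^L)\mathbf X\|_F^2\le n\eta^2$. Therefore

$$\big(\mathbb E\|\widehat{\mathbf h}-\mathbf h_u\|^2\big)^{1/2}\le\eta+\Lambda/\sqrt s\le2\eta.\tag{2}$$

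**Error of the weights.** Let $g_v(\mathbf h)=-y_v\mathbf h/(1+e^{y_v\mathbf h^\top\mathbf w^\star})$ for $v\in T$, and let $g_v=\mathbf 0$ otherwise. The sigmoid is $\frac14$-Lipschitz and bounded by $1$, so

$$\|g_v(\mathbf h)\|\le\|\mathbf h\|,\qquad\|g_v(\mathbf h')-g_v(\mathbf h)\|\le\big(1+\tfrac14\|\mathbf w^\star\|\|\mathbf h\|\big)\|\mathbf h'-\mathbf h\|.$$

Optimality gives $\lambda\mathbf w^\star=-\frac n{|T|}\mathbb Eg_u(\mathbf h_u)$. It follows that $\|\mathbf w^\star\|\le1/(\lambda\rho)$ and

$$\nabla\widehat F(\mathbf w^\star)=\frac n{|T|}\Big(\frac1s\sum_ag_{u_a}(\widehat{\mathbf h}_a)-\mathbb Eg_u(\mathbf h_u)\Big).$$

Add and subtract $\frac1s\sum_ag_{u_a}(\mathbf h_{u_a})$, an average whose variance is at most $1/s$. Strong convexity, Cauchy–Schwarz and (2) give

$$\mathbb E\|\widehat{\mathbf w}-\mathbf w^\star\|\le\frac{\mathbb E\|\nabla\widehat F(\mathbf w^\star)\|}\lambda\le\frac1{\lambda\rho}\Big[\Big(1+\frac1{4\lambda\rho}\Big)2\eta+\frac1{\sqrt s}\Big]\le\frac{6\eta}{(\lambda\rho)^2}=\frac\varepsilon{10}.$$

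Markov's inequality completes the proof. ∎

## B Proof of Theorem 1

**Removal.** Fix the seed. The walks of $\mathcal G-S$ are the walks of $\mathcal G$ that avoid $S$, and the skip set of such a walk becomes $\operatorname{skip}(\omega)\setminus S$. Hence every $(m-|S|)$-detour of $\mathcal G-S$ is an $m$-detour of $\mathcal G$, and steps 1 and 2 keep exactly these walks. After step 3, the state is the one learned from $\mathcal G-S$ with budget $m-|S|$. Step 4 uses only the greedy walks, which do not depend on the budget. This proves perfect removal.

**Number of detours.** Fix a walker. Form a random set $R$ by including each node other than the start independently with probability $m/(m+K)$. A walk $\omega$ is the greedy walk of $\mathcal G-R$ exactly when $\operatorname{skip}(\omega)\subseteq R$ and $\omega$ avoids $R$. For an $m$-detour, this event has probability at least

$$\Big(\frac m{m+K}\Big)^m\Big(\frac K{m+K}\Big)^K\ge\big(e(1+m/K)\big)^{-K}.$$

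These events are disjoint for distinct walks. So the walker has at most $(e(1+m/K))^K$ detours.

**Choice of polynomial.** Let $Y$ be a sum of $L$ independent uniform signs, and let $T_j$ be the $j$-th Chebyshev polynomial. The identity $\cos^L\theta=\mathbb E\cos(Y\theta)$ gives $x^L=\mathbb E\,T_{|Y|}(x)$. Take

$$K=\min\big\{L,\lceil\sqrt{2L\ln(2/\eta)}\rceil\big\}=O(k),\qquad p(x)=\mathbb E\big[T_{|Y|}(x)\mathbf 1\{|Y|\le K\}\big].$$

On $[-1,1]$ we have $|T_j|\le1$, so the error is at most $\Pr[|Y|>K]\le\eta$ by Hoeffding's inequality. The recurrence $T_{j+1}=2xT_j-T_{j-1}$ shows that the absolute coefficients of $T_j$ sum to at most $3^j$. Thus $\Lambda\le3^K$. With $s=\lceil9^K/\eta^2\rceil$, Proposition 1 applied to $\mathcal G-S$ gives accuracy.

**Memory.** The state has $O\big(s^2(e(1+m/K))^K(m+Kd)\log n\big)$ bits. This expression increases with $K$. Using $K=O(k)$, $2m/k\ge2$ and $m\le(2m/k)^k$ gives the stated bound. ∎

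## C From removal to parity prediction

Both lower bounds use the same reduction. For $\zeta\in\{\pm1\}^r$, let $\chi(\zeta)=\prod_i\zeta_i$. Let $C(\zeta)$ be a dataset, called a *cell*, whose number of nodes does not depend on $\zeta$. A *positive* or *negative* random cell is $C(\zeta)$ with $\zeta$ uniform subject to $\chi(\zeta)=1$ or $\chi(\zeta)=-1$, respectively.

For $z\in\{\pm1\}^{r\times B}$ and $j\in[B]^r$, write $z_j=(z_{1,j_1},\dots,z_{r,j_r})$. A *gadget* is a family of datasets $\Gamma(z)$ on a fixed node set, together with sets $S_j$ of at most $m$ nodes, satisfying two conditions:

- **(G1)** The request for $S_j$ does not depend on $z$.
- **(G2)** $\Gamma(z)-S_j$ is the disjoint union of a copy of $C(z_j)$ and a *residual* that does not depend on the $r$ bits $z_j$.

Let $n$ be the total number of nodes in the gadget and $N-1$ cells. Fix a scheme and a set $E$ of outputs. For a residual $R$ and $0\le a\le N$, let $\mathcal G_{a,R}$ be the disjoint union of $R$, $a$ positive cells and $N-a$ negative cells, drawn independently. Name its nodes by a uniform injection into $[n]$, and put

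$$\Phi(a,R)=\Pr[\widehat{\mathbf w}(\mathcal G_{a,R},\emptyset)\in E].$$

**Lemma 1.** Suppose that $\Phi(N,R)-\Phi(0,R)\ge1/4$ for every residual $R$, and that the scheme has $\delta$-removal with $\delta\le1/(16N)$. Then $M\ge B(32N)^{-2/r}$.

*Proof.* Choose $z$, $j$ and $a\in\{0,\dots,N-1\}$ independently and uniformly. Let $\mathcal G$ be the disjoint union of $\Gamma(z)$, $a$ positive cells and $N-1-a$ negative cells. Name its nodes by a uniform bijection with $[n]$. Let $I$ indicate that $\widehat{\mathbf w}(\mathcal G,S_j)\in E$. We bound $\mathbb E[I\chi(z_j)]$ from both sides.

For the lower bound, condition on $j$, $a$ and the bits outside $z_j$. By (G2) this fixes $R$, while $\chi(z_j)$ remains a uniform sign. Given that this sign is positive, $\mathcal G-S_j$ has the law of $\mathcal G_{a+1,R}$. Given that it is negative, $\mathcal G-S_j$ has the law of $\mathcal G_{a,R}$. Applying the removal guarantee and telescoping over $a$ gives

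$$\mathbb E[I\chi(z_j)]\ge\tfrac12\mathbb E[\Phi(a+1,R)-\Phi(a,R)]-\delta\ge\frac1{8N}-\delta\ge\frac1{16N}.\tag{3}$$

For the upper bound, fix all randomness other than $z$ and $j$, including that of the scheme. The state is then a function $\tau(z)\in\{0,1\}^M$. By (G1), $I$ is a function $I(\tau(z),j)$. For each possible state $\tau$, define

$$f_\tau(z)=B^{-r}\sum_jI(\tau,j)\chi(z_j).$$

This polynomial has degree at most $r$. Its monomials are orthonormal, so $\|f_\tau\|_2\le B^{-r/2}$.

Bonami's inequality (O'Donnell, 2014, Theorem 9.21) states that $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ for $q\ge2$ and every polynomial $f$ of degree at most $r$ in independent uniform signs. With $q=M+1$,

$$\mathbb E_{z,j}[I\chi(z_j)]=\mathbb E_zf_{\tau(z)}(z)\le\Big(\sum_\tau\|f_\tau\|_q^q\Big)^{1/q}\le2(M/B)^{r/2}.$$

Averaging over the fixed randomness and comparing with (3) proves the lemma. ∎

## D Proofs of Theorem 2, Corollary 1 and Proposition 2

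### D.1 How far a signal travels

Let $Z_t$ be a sum of $t$ independent uniform elements of $\{-1,0,1\}$.

**Lemma 2.** $\Pr[Z_L\ge k/10]>100\varepsilon$.

*Proof.* We have $\mathbb EZ_t^2=2t/3$ and $\mathbb EZ_t^4\le3(\mathbb EZ_t^2)^2$. By the Paley–Zygmund inequality and symmetry,

$$\Pr[Z_t\ge\sqrt t/2]\ge\tfrac12\cdot\tfrac13\cdot(5/8)^2>1/16.$$

Split the $L$ steps into $J=\min\{L,\lceil\ln(1/\varepsilon)/12\rceil\}$ blocks, each of length at least $L/(2J)$. If every block satisfies the event above, then $Z_L\ge\sqrt{JL/8}\ge k/10$. This happens with probability at least $16^{-J}\ge\varepsilon^{1/4}/16$, which exceeds $100\varepsilon$ for $\varepsilon\le10^{-5}$. ∎

### D.2 The cycle gadget

**Lemma 3.** Let $r,q\ge1$, $b\ge2$ and $1\le B\le b^q$ be integers, and let $\ell=2r(q+2)$. Suppose that

$$4rq(b-1)\le m,\qquad\ell\le k/20,\qquad\delta\le1/(16B).$$

Then for some $n\in[8\ell B,10\ell B]$, every $\varepsilon$-accurate scheme with $\delta$-removal has $M\ge B(32B)^{-2/r}$. The hard graphs have $d=1$, all nodes labeled, and maximum degree at most $b+1$ apart from self-loops.

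*Proof.* Every node has feature $0$ and label $+1$ unless stated otherwise.

**Cells.** Take a cycle made of four consecutive arcs $Y,U,X,U'$, each with $\ell$ nodes. Make two copies, called sheets $+$ and $-$. Give feature $+1$ to $X_+$, feature $-1$ to $X_-$, and label $-1$ to $Y_-$.

If $\chi(\zeta)=1$, the cell $C(\zeta)$ consists of these two cycles. If $\chi(\zeta)=-1$, the sheets are crossed inside $U'$. The cell is then a single cycle of length $8\ell$, on which $Y_-,X_-,Y_+,X_+$ appear in this order with equal gaps.

**Gadget.** Fix a rooted tree with exactly $B$ leaves, all at depth $q$, and at most $b$ children per node. Attach an extra node, called a *port*, to each leaf. The result has at most $(q+2)B$ nodes.

Replace the two arcs $U'$ by $r$ blocks in series. On each sheet, a block has an entry copy and an exit copy of this tree. In block $i$, for each $t\in[B]$ and each sheet $\sigma\in\{\pm1\}$, join entry port $t$ on sheet $\sigma$ to exit port $t$ on sheet $\sigma z_{i,t}$. Within each sheet, join the end of $X$ to the first entry root, each exit root to the next entry root, and the last exit root to the beginning of $Y$.

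To define $S_j$, take the path from the root to leaf $j_i$ in each of the four trees of block $i$. Delete every node that is off this path but whose parent is on it. At most $4rq(b-1)\le m$ nodes are deleted. No port is deleted, so (G1) holds.

The deletion separates two tracks of $2r(q+2)=\ell$ nodes each from the rest of the blocks. The tracks exchange sheets exactly when $\chi(z_j)=-1$. Together with the arcs $Y,U,X$, they therefore form $C(z_j)$. The selected bits affect only edges inside this cell, so (G2) holds. All residual features are zero.

Take $N=B$. Then

$$8\ell B\le n\le8\ell(B-1)+6\ell+4r(q+2)B\le10\ell B.$$

Each $\mathcal G_{a,R}$ has $n'\ge8\ell B\ge\rho n$ training nodes, so the accuracy guarantee applies to it.

**The optimum for negative cells.** We have $F'(0)=-\frac1{2n'}\sum_vy_vh_v$, and the residual contributes nothing to this sum. In a negative cell, reflection about the center of $Y_-$ preserves the labels and negates the features. Hence $\sum_vy_vh_v=0$ on that cell, and $w^\star(\mathcal G_{0,R})=0$.

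**The optimum for positive cells.** On a positive cell, $\mathbf P$ is doubly stochastic, so $\sum_vh_v=\sum_vx_v=0$. Thus $\sum_vy_vh_v=-2\sum_{v\in Y_-}h_v$. Number the nodes of sheet $-$ so that $Y_-=[0,\ell)$ and $X_-=[2\ell,3\ell)$. For $v\in Y_-$,

$$-h_v=\Pr\big[(v+Z_L)\bmod4\ell\in[2\ell,3\ell)\big].$$

The law of $Z_L$ is symmetric and log-concave, so its mass function is nonincreasing on the nonnegative integers. Partition $[2\ell-v,\infty)$ into intervals of length $4\ell$. The first quarter of each interval lies in the event above and carries at least a quarter of the interval's mass. Since $2\ell\le k/10$, Lemma 2 gives

$$-h_v\ge\tfrac14\Pr[Z_L\ge2\ell]>25\varepsilon.$$

On $\mathcal G_{N,R}$ we therefore have $-F'(0)>50\varepsilon\ell N/(20\ell N)=5\varepsilon/2$. Since $F''\le\lambda+1/4\le5/4$, it follows that $w^\star(\mathcal G_{N,R})>2\varepsilon$.

With $E=(\varepsilon,\infty)$, accuracy gives $\Phi(N,R)\ge2/3$ and $\Phi(0,R)\le1/3$. Lemma 1 completes the proof. ∎

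### D.3 Choice of parameters

*Proof of Theorem 2.* Take $r=4$, $q=\lfloor k/160\rfloor-2$ and $b=1+\lfloor m/(16q)\rfloor$. Then $\ell\le k/20$ and $16q(b-1)\le m$. Also $q\ge k/320$ and $b\ge2m/k$, so $B\le b^q$. Lemma 3 gives $M\ge\sqrt{B/32}$ with $n\le10\ell B\le kB$. ∎

*Proof of Corollary 1.* For $q\ge10$, take $r=q$, $b=2$, $B=2^q$, $m=4q^2$ and $L=400\ell^2$. Then $k\ge\sqrt L=20\ell$ and $1/n\le1/(16B)$. Lemma 3 gives $M\ge B/8\ge n/(80\ell)$. Finally, $q\le\log_2n$ and $\ell=O(q^2)$. ∎

*Proof of Proposition 2.* Only the computation of the two optima changes. The residual still has $h_v=0$. Since $\operatorname{clip}$ is odd, the reflection argument still gives $w^\star(\mathcal G_{0,R})=0$.

On a cycle, $3\mathbf P$ adds up the values at a node and its two neighbors. So if $2\ell\le L$, every node on sheet $\sigma$ of a positive cell has $h_v=\sigma$, and the cell contributes $\sum_vy_vh_v=2\ell$. Hence $-F'(0)\ge1/10$ and $w^\star(\mathcal G_{N,R})\ge2/25>2\varepsilon$. Lemma 3 and the proof of Theorem 2 now apply with $L$ in place of $k$. ∎

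## E Proof of Theorem 3

### E.1 Upper bound

Use (1) with $p(x)=x^L$ and $s=O(\varepsilon^{-2})$. For each walker, store the label and degree of its start and a tree of depth $L-1$. The children of a node at depth $t-1$ are its first $m+1$ neighbors under $\pi_t$, or all its neighbors if there are fewer. This tree determines the first $L-1$ greedy steps after any request.

The last step is sampled differently. For each walker and each $i=1,\dots,\lceil\log_2n\rceil+1$, the seed specifies $O(\log s)$ independent subsets of $[n]$. Each includes every element independently with probability $2^{-i}$. For each leaf $u$ of the tree and each such subset $Q$, store $|\mathcal N(u)\cap Q|$ and the bitwise XOR of the records $(v,\deg(v),\mathbf x_v)$ over $v\in\mathcal N(u)\cap Q$. The total memory is as claimed.

Given a request, the unlearner finds $u=v_{L-1}$ and removes the deleted nodes from its counts and XORs. It takes as $v_L$ the node in the first subset whose count is one. It then corrects the degrees of $v_0$ and $v_L$ using the request. If some surviving walker has no such subset, the output is $\mathbf 0$. For each seed, the output is a function of $\mathcal G-S$ alone, so removal is perfect.

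Let $D=|\mathcal N(u)\setminus S|\ge1$. At the level with $2D\le2^i<4D$, a subset has count one with probability $D2^{-i}(1-2^{-i})^{D-1}\ge1/8$. With $O(\log s)$ repetitions, all $s^2$ walkers succeed with probability at least $0.9$. By symmetry, $v_L$ is uniform in $\mathcal N(u)\setminus S$ given success. Replacing each failed sample by a fresh uniform neighbor would thus produce exactly the process of Proposition 1. The scheme is therefore accurate with probability at least $0.8$. ∎

### E.2 Lower bound

Here the parity is produced by the non-linearity of the loss. Fix an integer $r\ge2$ with $2(L-1)/r<\gamma$. All nodes have label $+1$.

**Cells.** The cell $C(\zeta)$ has a center $c$ and $r$ legs, each a path of $L$ further nodes. It has $n_0=1+rL$ nodes. The center has feature $\kappa_0>0$, the tip of leg $i$ has feature $\kappa_1\zeta_i$ with $\kappa_1>0$, and all other features are zero. Then

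$$h_c(\zeta)=a_0\kappa_0+a_1\kappa_1\sum_i\zeta_i,$$

where $a_0,a_1\in(0,1]$ are entries of $\mathbf P^L$. Every other node is within distance $L$ of only one tip, so its representation depends on only one bit.

Let $F_\zeta$ be the objective of the cell alone. Let $F_+$ and $F_-$ be its averages over positive and negative cells, with minimizers $w_+$ and $w_-$. In any dataset the average of $|h_v|$ is at most $1$, so $|w_\pm|\le1/\lambda$. Each bit has mean zero in a positive cell, so

$$F_+'(0)=-\frac{\kappa_0}{2n_0}\sum_v[\mathbf P^L]_{vc}<0.$$

Hence $w_+>0$.

**The two minimizers differ.** The function $g(t)=t/(1+e^t)$ is real analytic and is not a polynomial. So $g^{(r)}$ has no zero in some interval $(0,t_*)$. Choose dyadic $\kappa_0,\kappa_1\le1$ with $\kappa_0\le\lambda t_*/2$ and $ra_1\kappa_1<a_0\kappa_0$. Then $w_+h_c(\zeta)\in(0,t_*)$ for every $\zeta$.

For uniform $\zeta$ we have $F_+-F_-=2\,\mathbb E[\chi(\zeta)F_\zeta]$. Terms that depend on at most one bit vanish in this expectation, which leaves only the center. The mean value theorem for $r$-th finite differences gives, for some $\xi\in(0,t_*)$,

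$$F_+'(w_+)-F_-'(w_+)=-\frac2{n_0w_+}\mathbb E\big[\chi(\zeta)\,g(w_+h_c(\zeta))\big]=-\frac{2(w_+a_1\kappa_1)^r}{n_0w_+}\,g^{(r)}(\xi)\ne0.$$

Thus $\Delta=|w_+-w_-|$ is positive, and it depends only on $L$, $r$ and $\lambda$. Set $\varepsilon_0=\min\{\Delta/4,10^{-5}\}$.

**Gadget.** Let $b=1+\lfloor m/(r(L-1))\rfloor$, which is at least $2$ for large $m$, and let $B=b^{L-1}$. Take $r$ complete $b$-ary trees of depth $L-1$ and identify their roots. The common root has feature $\kappa_0$. To leaf $t$ of tree $i$, attach a tip with feature $\kappa_1z_{i,t}$. All other features are zero.

In each tree $i$, the set $S_j$ contains the nodes that are off the path to leaf $j_i$ but whose parent is on it. Its size is $r(L-1)(b-1)\le m$. No tip is deleted, so (G1) holds. The component of the root becomes $C(z_j)$, and the residual contains no selected tip, so (G2) holds. The gadget has at most $3rB$ nodes outside this cell.

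**Applying Lemma 1.** Take $N=C_0B$ for a large integer $C_0$. Then $n=O(B)$, and at least $n/2$ nodes remain. The residual forms a fraction $\theta\le2/C_0$ of the remaining nodes.

Suppose that all $N$ cells have the same sign $\pm$. Then $F'(w_\pm)$ is the sum of two parts. The first is $1-\theta$ times an average of $N$ independent terms $F_\zeta'(w_\pm)$, each of mean zero and magnitude at most $2$. The second comes from the residual and has magnitude at most $2\theta$. By strong convexity,

$$\mathbb E|w^\star-w_\pm|\le\frac1\lambda\Big(\frac2{\sqrt N}+\frac4{C_0}\Big).$$

Choose $C_0$, independently of $m$, so that $|w^\star-w_\pm|<\Delta/4$ with probability at least $0.99$. Let $E$ be the set of points closer to $w_+$ than to $w_-$. Accuracy gives $\Phi(N,R)\ge0.66$ and $\Phi(0,R)\le0.34$. Lemma 1 yields

$$M\ge B(32C_0B)^{-2/r}=\Omega\big(m^{(L-1)(1-2/r)}\big),$$

which is at least $m^{L-1-\gamma}$ for large $m$. ∎

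## F Proofs of Theorem 4 and Corollary 2

### F.1 Few nodes can attract walks

Fix $\nu\in(0,1/m]$. Call a node *light* if its degree in $\mathcal G$ is at most $m+2/\nu$. Call it a *hub* if it has at least $\nu n/2$ light neighbors. Let $H$ be the set of hubs.

**Lemma 4.** We have $|H|\le6/\nu^2$. Moreover, let $|S'|\le m$, and run a simple random walk on $\mathcal G-S'$ from a uniform element of $[n]$, discarding the walk if that node is absent. Then $\Pr[v_t=v]\le\nu$ for every $v\notin H$ and every $t\ge1$.

*Proof.* At most $n(m+2/\nu)\le3n/\nu$ pairs consist of a light node and one of its neighbors. Each hub is the neighbor in at least $\nu n/2$ of them. This bounds $|H|$.

Let $\mu_t(v)=\Pr[v_t=v]$, and let primes refer to $\mathcal G-S'$. Then

$$\mu_{t+1}(v)=\sum_{u\in\mathcal N'(v)}\frac{\mu_t(u)}{\deg'(u)}.$$

Since $\mu_0(u)\le1/n$, induction gives $\mu_t(u)\le\deg'(u)/n$ for all $t$. If $v\notin H$, its light neighbors therefore contribute at most $\nu/2$ to the sum. Every other neighbor has $\deg'(u)>2/\nu$, so these contribute at most $\frac\nu2\sum_u\mu_t(u)\le\nu/2$. ∎

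### F.2 Proof of Theorem 4

Use (1) with $p(x)=x^L$ and $J=s^2=O(\varepsilon^{-4})$ walkers. Put $\nu=\delta/(JLm)$.

**State.** For each walker that starts in $T$, let $R_0=\{v_0\}$. For $t=1,\dots,L$ and each $u\in R_{t-1}$, list the neighbors of $u$ in the order $\pi_t$. Stop after the first non-hub, after $m+1$ entries, or when no neighbor is left, whichever comes first. Let $R_t$ be the union of these lists. Store the lists, the label of the start, and the degrees and features of all nodes involved.

Each list contains at most one non-hub. Hence $|R_t|\le|R_{t-1}|+|H|$, and so $|R_t|\le1+L|H|$. The total number of entries is

$$O\big(JL(1+L|H|)m\big)=O(J^3L^4m^3/\delta^2).$$

Each entry takes $O(d\log n)$ bits, which gives the memory bound.

**Unlearning.** Drop the walkers that start in $S$. Move each other walker, at each step, to the first entry of its current list that is not in $S$. If some list has no such entry, declare failure and output $\mathbf 0$. Otherwise update the degrees and minimize (1). The features and label values of $S$ are never used, so feature removal is perfect.

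**Failure probability.** Without failure, the walks are the greedy walks of $\mathcal G-S$. An empty request never fails. So the output then equals $\widehat{\mathbf w}(\mathcal G-S,\emptyset)$ for the same seed.

Suppose that a walker fails at a node $u\notin S$. Its list lies inside $S$, so it has at most $m$ entries. The list is not all of $\mathcal N(u)$, since $u\in\mathcal N(u)$. It must therefore end in a non-hub $v\in S$. Every entry skipped before $v$, at this step or an earlier one, is a hub in $S$. Hence the greedy walk of $\mathcal G-(S\cap H)$ follows the same route and then visits $v\in S\setminus H$.

The set $S\cap H$ does not depend on the seed, so Lemma 4 applies with $S'=S\cap H$. A union bound over walkers, steps and nodes of $S$ bounds the failure probability by $JLm\nu=\delta$. This proves $\delta$-removal. By Proposition 1, the output is accurate with probability at least $0.9-\delta\ge0.8$. ∎

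### F.3 Proof of Corollary 2

If fewer than $\rho n$ training nodes remain, both outputs are $\mathbf 0$. Assume otherwise.

Run $O(\log(2/\beta))$ independent copies of the scheme above with $\delta=1/10$ and accuracy $\varepsilon'$. Select the first output that is within $2\varepsilon'$ of more than half of the outputs, or $\mathbf 0$ if there is none. By Hoeffding's inequality, more than half of the copies are accurate except with probability $\beta/10$. In that case the selected vector is within $3\varepsilon'$ of $\mathbf w^\star(\mathcal G-S)$.

The same holds for the run on $(\mathcal G-S,\emptyset)$. So the two selected vectors are within $6\varepsilon'$ of each other except with probability $\beta/5$.

Now add Gaussian noise with covariance $\sigma^2\mathbf I$. By Dwork and Roth (2014, Theorem A.1), two such Gaussians whose means are within $6\varepsilon'$ are $(\alpha,\beta/2)$-indistinguishable whenever $\sigma>6\varepsilon'\sqrt{2\ln(2.5/\beta)}/\alpha$. Taking $\sigma$ to be twice this threshold gives $(\alpha,\beta)$-certified removal.

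Finally, let $\varepsilon'=c\,\varepsilon\alpha/\sqrt{d\ln(2.5/\beta)}$ for a small absolute constant $c$. Then $3\varepsilon'\le\varepsilon/2$, and the noise has norm at most $\varepsilon/2$ with probability at least $0.9$. This gives $\varepsilon$-accuracy. No step uses the features or label values of $S$, so feature removal remains perfect. ∎
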